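# Fixed Weights Suffice: A Near-Complete Class Theorem for Conformal Selection with Accept-to-Reject Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening pipelines must often commit to a candidate before the rest of the pool has arrived. The OCS-ARC method of Liu et al. (2025) makes conformal selection irreversible while controlling the false discovery rate (FDR), but it requires a summable sequence of weights chosen in advance. We ask whether some other method could avoid these weights or learn them from the stream. We first show that OCS-ARC remains valid when the test scores are positively dependent and the scores of qualified candidates drift arbitrarily. Our main theorem is a converse. For **every** irreversible procedure with this robustness, there is **one** deterministic weight sequence with which OCS-ARC nearly matches it, at all times and on all independent streams with monotone scores. At level $q$ and null proportion $\pi$, the loss in level and in yield is a factor $1-q/\pi$, apart from explicit sampling errors. At a larger level, OCS-ARC also recovers the competitor's selected set, up to a small fraction of their union. The theorem rests on two finite-sample inequalities, which also apply to every offline or online FDR procedure that is valid under positive regression dependence. As consequences, weights cannot profitably be learned, and protecting a selection made at time $t$ until time $\lambda t$ costs a factor $\log\lambda$ in the level, with an asymptotically sharp constant.

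## 1 Introduction

Predictive models are routinely used to decide which compounds to assay and which applicants to interview. *Conformal selection* (Jin and Candès 2023) attaches an error guarantee to such decisions. It ranks each prediction against a calibration set and passes the resulting $p$-values to the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg 1995).

When candidates arrive in sequence, rerunning this method can withdraw earlier selections. Liu et al. (2025) prevent this with OCS-ARC, which replaces BH by the online BH procedure of Fischer, Xu, and Ramdas (2024). The price is a sequence of weights $\gamma_1,\gamma_2,\dots$ with sum at most one, fixed before any candidate is seen. This requirement looks wasteful in two common situations.

- **The promising period is unknown.** A compound library may contain one productive series. The scores reveal which series it is, so one would like to move the weight there.
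- **The horizon is unknown.** A recruiter may see a hundred applications or a hundred thousand, and any fixed sequence spends most of its weight on the wrong scale.

It is natural to suspect that the weights are an artifact of one algorithm. A general procedure could randomize, monitor the stream for changes, or keep strong candidates waiting in order to dilute later mistakes.

In this work, we show that these devices gain almost nothing for a procedure that must be as robust as OCS-ARC. We prove that OCS-ARC tolerates positive dependence between candidates and arbitrary drift among the qualified ones. We then extract a weight sequence from any procedure with the same property.

For example, take $q=0.05$ and $\pi=0.9$, and suppose the procedure reliably selects $r$ candidates by some time on some independent stream with monotone scores. Then OCS-ARC with the extracted weights, run at level $0.053$, selects at least $0.94\,r$ *qualified* candidates by that time, up to sampling error. The same weights serve for every time and every such stream. The design of robust procedures thus reduces, up to this slack, to a convex problem in $\gamma$.

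## 2 Preliminary

**Problem Setup.** The calibration set consists of $n$ i.i.d. draws from a law $P$ of $(X,Y)$. A candidate is *qualified* if $Y>c$ and *null* otherwise, and this status is its *label*. Put $\pi=P(Y\le c)\in(0,1)$.

A fixed model assigns the score $\hat\mu(X)$. We assume that the distribution function $F_0$ of a null score maps the range of scores bijectively onto $(0,1)$. We can then represent a score by
$$z=1-F_0(\hat\mu(X)).$$
Small values of $z$ are promising, and $z$ is uniform for a null draw from $P$.

Test candidates arrive with values $z_1,z_2,\dots$, and their labels are never revealed. At time $t$, a *procedure* outputs a set $\mathcal R_t\subseteq[t]=\{1,\dots,t\}$. It may use the calibration data, $z_1,\dots,z_t$ and an independent random seed. It may even know $P$. With $0/0=0$, its error rate is
$$\mathrm{FDR}_t=\mathbb E\left[\frac{\#\{j\in\mathcal R_t: j\text{ is null}\}}{|\mathcal R_t|}\right].$$

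**Conformal Selection.** We use the clipped non-conformity score of Jin and Candès (2023), which performed best in the experiments of Liu et al. (2025). Its conformal $p$-value is
$$p_j=\frac{\#\{i\le n:\ i\text{ is null},\ z_i^{\rm cal}<z_j\}+U_j}{n+1},$$
where the $U_j$ are independent uniform variables. As $n$ grows, $p_j$ tends to $\pi z_j$.

*Weights* are numbers $\gamma_j\ge0$ with $\sum_j\gamma_j\le1$. OCS-ARC at level $\alpha$ outputs
$$\mathcal O_t(\alpha)=\{j\le t:p_j\le\alpha\gamma_jk_t\},\qquad k_t=\max\big\{0\le k\le t:\#\{j\le t:p_j\le\alpha\gamma_jk\}\ge k\big\}.$$
Offline conformal selection at time $t$ is the case $\gamma_1=\dots=\gamma_t=1/t$. The definition gives $|\mathcal O_t(\alpha)|=k_t$. It also gives, for every $A\subseteq[t]$,
$$p_j\le\alpha\gamma_j|A|\ \text{ for all }j\in A\quad\Longrightarrow\quad A\subseteq\mathcal O_t(\alpha).\tag{1}$$

**Accept-to-reject changes and robustness.**

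**Definition 1** (Fischer, Xu, and Ramdas 2024). A procedure has the *accept-to-reject changes* (ARC) property if $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$.

Time may run over a finite or an infinite range. An offline procedure is an ARC procedure that selects nothing before its last step, so everything below covers offline procedures too.

**Definition 2.** A law of the first $T$ test candidates is *positively dependent* if the following hold.

1. The candidates are independent of the calibration set. Their labels are i.i.d., each null with probability $\pi$.
2. Given the labels, $z_i$ is uniform for every null $i$.
3. Given the labels, for every null $i$ there is a version of the conditional law of $(z_j)_{j\ne i}$ given $z_i=u$ that is stochastically nondecreasing in $u$.

A procedure is *robust at level $q$* if $\mathrm{FDR}_T\le q$ for every $T$ and every such law.

Condition 3 is positive regression dependence on the subset of nulls, or PRDS (Benjamini and Yekutieli 2001). The marginal laws of the qualified scores are unrestricted. The i.i.d. model is a special case.

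We compare power on the following streams.

**Definition 3.** A stream is *regular* if it satisfies conditions 1 and 2, its candidates are independent, and $z_j$ has a nonincreasing density $f_j$ when $j$ is qualified. For $u\ge0$ we write
$$g_j=\pi+(1-\pi)f_j,\qquad G_j(u)=\mathbb P(z_j\le u),\qquad H_j(u)=\mathbb P(z_j\le u,\ j\text{ is qualified}).$$

Monotonicity of $f_j$ means that a better score never makes a candidate less likely to be qualified. The densities may change arbitrarily with $j$.

## 3 Method

We extract weights from an arbitrary procedure in three steps.

1. **Relabeling.** We change which candidates are null without changing the law of the observed scores. The procedure behaves as before but makes more errors. The null scores are no longer uniform.
2. **Mixing.** We mix any number of relabeled streams with one extra stream that restores uniformity and makes the mixture positively dependent. The mass needed for the extra stream is a *maximum* over candidates, rather than a sum.
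3. **Duality.** The minimax theorem turns this maximum into a weighted average. Its coefficients are the required weights.

**Theoretical guarantee.** We begin by showing that OCS-ARC belongs to the class under study.

**Theorem 4.** *For any weights, $\mathcal O_t(q)$ is robust at level $q$.*

The proof is in Appendix A.1.

To state the converse, we need the population version of OCS-ARC. On a regular stream, let $r_t(\alpha)$ be the largest $r\ge0$ with $\sum_{j\le t}G_j(\alpha\gamma_jr/\pi)=r$, and put
$$\mathcal B_t(\alpha)=\{j\le t:\ \pi z_j\le\alpha\gamma_j\,r_t(\alpha)\}.$$
This is $\mathcal O_t(\alpha)$ with each $p$-value replaced by its limit and each count replaced by its mean.

**Theorem 5 (Main theorem).** *Let $(\mathcal R_t)$ be any ARC procedure that is robust at level $q$. There are deterministic weights $\gamma$ such that the following hold for every regular stream and every time $t$.*

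*(a) For every $r>0$,*
$$\mathbb P(|\mathcal R_t|\ge r)\ \le\ \frac q\pi+\frac1r\sum_{j\le t}H_j\!\left(\frac{q\gamma_jr}{\pi}\right).\tag{2}$$

*(b) For every $\alpha>0$,*
$$\mathbb E\left[\frac{|\mathcal R_t\setminus\mathcal B_t(\alpha)|}{|\mathcal R_t\cup\mathcal B_t(\alpha)|}\right]\ \le\ \frac q\pi+\frac q\alpha.\tag{3}$$

*If the time range is finite, FDR control is needed only at the last time.*

The proof is in Appendix A.2. The weights depend on the procedure and on $P$. They do not depend on the stream, $t$, $r$ or $\alpha$.

The sum in (2) is the expected number of qualified candidates with $\pi z_j\le q\gamma_jr$. These are the thresholds that OCS-ARC uses when it selects $r$ candidates. Part (a) therefore says that a procedure can reliably select $r$ candidates only if nearly $r$ qualified ones pass those thresholds. Part (b) concerns which candidates are selected: when $q$ is small relative to $\alpha$ and $\pi$, the procedure adds little to $\mathcal B_t(\alpha)$.

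The next theorem transfers both statements to OCS-ARC with a finite calibration set.

**Theorem 6.** *Take the procedure and weights of Theorem 5, a regular stream and a time $t$. Let $0<\varepsilon\le1/10$ and $\kappa\ge1/\varepsilon$, and put*
$$\delta=e^{-\varepsilon^2\kappa/3},\qquad\Delta=\sum_{j\le t}G_j\!\left(\frac{\kappa}{n\pi}\right).$$

*(a) Suppose that $\mathbb P(|\mathcal R_t|\ge r)\ge\rho>q/\pi$ and that $m:=(\rho-q/\pi)r\ge(\kappa+\Delta)/\varepsilon$. With probability at least $1-2\delta$, OCS-ARC at level $(1+5\varepsilon)q/(\rho-q/\pi)$ selects at least $(1-2\varepsilon)m$ qualified candidates by time $t$.*

*(b) Put $m_0=(\kappa+\Delta)/\varepsilon^2$. For every $\alpha>0$,*
$$\mathbb E\left[\frac{|\mathcal R_t\setminus\mathcal O_t(\alpha)|}{\max\{|\mathcal R_t\cup\mathcal O_t(\alpha)|,\ m_0\}}\right]\le\frac q\pi+(1+5\varepsilon)\frac q\alpha+2\varepsilon+2\delta.$$

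The proof is in Appendix A.3. The term $\Delta$ counts scores too extreme for the calibration set to resolve. It tends to zero as $n\to\infty$ with $t$ and $\kappa$ fixed.

**Remark 7 (Sharpness).** Suppose $q\le\pi$. The constant $q/\pi$ in (2) cannot be lowered. A procedure that selects everyone with probability $q/\pi$, and no one otherwise, is robust. For $r=t$ and $f_j\equiv1$, the left side of (2) is $q/\pi$. The last term is at most $\sum_j\min\{1/t,q\gamma_j/\pi\}$, which tends to zero for any weights.

The inequality is also nearly attained by offline conformal selection. Let $f_j$ be uniform on $(0,b)$, and put $a=\pi b/(1-\pi)$. If $a<q/(1-q)$, the left side of (2) at $r=(1-\pi)t$ tends to one as $n,t\to\infty$. For any weights, the right side is at most $q/\pi+q/a$. As $a\uparrow q/(1-q)$, this tends to $1+q(1-\pi)/\pi$.

**Remark 8 (Scope).** Suppose a multiple testing procedure controls the FDR for every fixed set of nulls and all PRDS $p$-values. Applied to $z_1,z_2,\dots$, it is robust for every $\pi$. Theorem 5 then compares it with a weighted BH procedure, and no calibration set is involved. In contrast, the theorem places no limit on procedures that are valid only for i.i.d. streams, or that receive labels as feedback.

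**Extension to multivariate conformal selection.** The response enters our arguments only through the label. For a multivariate response and a fixed target region (Bai et al. 2025), call a candidate qualified when its response lies in the region. All statements and proofs then hold unchanged for the clipped score.

## 4 Applications

The applications below are analytical. The two corollaries are proved in Appendix A.4.

### 4.1 Designing a Procedure

Consider any list of targets of the form "on this regular stream, select $r$ candidates by time $t$ with probability close to one." By Theorem 5, a robust ARC procedure can meet them all only if a single weight sequence satisfies
$$\sum_{j\le t}H_j(q\gamma_jr/\pi)\ \ge\ (1-q/\pi-o(1))\,r$$
for every target. Conversely, if every such sum is at least $r$, then OCS-ARC meets all the targets up to the sampling errors in Lemma 13. Each $H_j$ is concave, so both conditions are convex constraints on $\gamma$.

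### 4.2 Learning the Weights

Split $[t]$ into $K$ blocks of size $\ell$. In stream $k$, the score is informative only in block $k$: we have $f_j=f$ there and $f_j\equiv1$ elsewhere. Let $H$ be the function of Definition 3 associated with the nonincreasing density $f$.

**Corollary 9.** *Suppose that a robust ARC procedure, possibly an offline one, satisfies $\mathbb P(|\mathcal R_t|\ge\varphi\ell)\ge\rho$ on each of the $K$ streams, where $\varphi>0$. Then*
$$H\!\left(\frac{q\varphi}{\pi K}\right)\ge\left(\rho-\frac{2q}\pi\right)\varphi.$$

The argument of $H$ is the population threshold of *unweighted* conformal selection when it selects $\varphi\ell$ candidates. If the informative block were specified in advance, the threshold could be $K$ times larger. For nonuniform $f$ and large $\ell$, the scores identify this block with probability close to one. A robust procedure nevertheless gains almost nothing from identifying it.

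### 4.3 Protecting Selections for a Limited Time

Rerunning conformal selection can withdraw a candidate at the next step, whereas an ARC procedure never withdraws one. To interpolate, fix an integer $\lambda\ge2$. A procedure with *protection factor $\lambda$* outputs sets $\mathcal R_t$, not necessarily nested, together with protected subsets $\mathcal C_t$. We require $\mathcal C_s\subseteq\mathcal R_t$ whenever $s\le t\le\lambda s$.

**Corollary 10.**

*(a) There is a procedure with protection factor $\lambda$, robust at level $q$, whose protected set $\mathcal C_t$ is the offline conformal selection set at level $q/(1+\log\lambda)$.*

*(b) Let every $f_j$ be uniform on $(0,b)$, and put $a=\pi b/(1-\pi)$. Let $\eta>0$ satisfy $\xi:=2\eta+q/\pi<1$. Suppose that a procedure with protection factor $\lambda$ is robust at level $q$ and that, on this stream,*
$$\mathbb P\big(|\mathcal C_t|\ge(1-\eta)(1-\pi)(t+1)\big)\ge1-\eta\quad\text{for all large }t.$$
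*Then*
$$a\le\frac{q}{(1-\sqrt\xi)^2\log\lambda}.$$

On the stream in (b), offline conformal selection at any level of at least $a$ selects all qualified candidates with probability tending to one as $n,t\to\infty$. So $a\le q/(1+\log\lambda)$ suffices, by (a). The two bounds match as $\lambda\to\infty$ and $\xi\to0$. For a robust procedure, the withdrawals observed by Liu et al. (2025) are therefore necessary to keep the power of the offline method.

## 5 Related work

Weighted BH was studied by Genovese, Roeder, and Wasserman (2006) and Blanchard and Roquain (2008). Online BH (Fischer, Xu, and Ramdas 2024) is a case of the deadline procedure of Fisher (2022). Liu et al. (2025) proved its validity for conformal selection under i.i.d. and exchangeability assumptions. Our proof of Theorem 4 adapts the rank coupling of Bates et al. (2023) to dependent test scores.

Optimality under PRDS is less well understood. Wang and Ramdas (2022) prove a weak optimality property of BH within a family of procedures based on transformed $p$-values. Solari and Goeman (2017) and Goeman (2026) improve BH uniformly under PRDS, the latter most visibly when many hypotheses are non-null. Xu, Fischer, and Ramdas (2026) improve online and ARC procedures under arbitrary dependence. Theorem 5 limits what any such improvement can gain over fixed weights. Hao et al. (2026) prove regret lower bounds for deterministic online testing rules, whereas we compare an arbitrary procedure with OCS-ARC stream by stream.

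The closest result in form is due to Sun and Wang (2026). They obtain complete classes for FDR control with e-values, in terms of closed procedures that have a separate weight vector for each subset of hypotheses. Our comparison is approximate, but it assumes validity only under positive dependence and yields a single weight sequence.

We borrow two further ideas. Deriving weights from validity by duality appears in work on merging evidence (Vovk, Wang, and Wang 2022; Wang 2025). Obtaining PRDS from a latent variable goes back at least to Benjamini and Yekutieli (2001). The new ingredients are the relabeling and the mixture in Appendix A.2, which make duality available within the PRDS class.

Methods that recycle or learn their weights or rankings (Javanmard and Montanari 2018; Ignatiadis and Huber 2021; Gui et al. 2025) obtain their guarantees from independence or exchangeability. Corollary 9 shows why some assumption beyond PRDS is needed.

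## 6 Conclusion

OCS-ARC is valid under positive dependence and drift of the qualified scores, and on regular streams it nearly matches every irreversible procedure with the same guarantee. Its fixed weights are therefore a consequence of that guarantee. We have not determined how much of the factor $1-q/\pi$ a better procedure can recover, or whether the theorem survives under stronger notions of positive dependence such as MTP$_2$.

## Appendix A: Proofs

### A.1 Proof of Theorem 4

We use the following result of Blanchard and Roquain (2008). Suppose that $\tilde p_i$ is uniform and that $\mathbb P(\tilde p\in D\mid\tilde p_i=v)$ is nondecreasing in $v$ for every increasing set $D$. Then every coordinatewise nonincreasing function $\phi\ge0$ satisfies
$$\mathbb E\left[\frac{\mathbf 1\{\tilde p_i\le\phi(\tilde p)\}}{\phi(\tilde p)}\right]\le1.\tag{4}$$

Fix $t$ and condition on all calibration and test labels. Let $n_0$ be the number of null calibration points, and put $\tilde p_j=p_j(n+1)/(n_0+1)$.

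Fix a null test candidate $i$. The value $z_i$ and the $n_0$ null calibration values are i.i.d. uniform. Let $W_1<\dots<W_{n_0+1}$ be their order statistics, and let $J$ be the rank of $z_i$. Then $J$ is uniform and independent of $W$, so $\tilde p_i=(J-1+U_i)/(n_0+1)$ is uniform and independent of $W$.

Now condition on $W$ and on $\tilde p_i=v$, so that $J=\lceil(n_0+1)v\rceil$. The test stream is independent of the calibration set, so $(z_j)_{j\ne i}$ has its conditional law given $z_i=W_J$. Increasing $v$ has two effects.

- The value $W_J$ does not decrease. By condition 3 of Definition 2, $(z_j)_{j\ne i}$ is stochastically nondecreasing.
- The sorted null calibration vector, which is $W$ with $W_J$ removed, is coordinatewise nonincreasing.

Each $\tilde p_j$ with $j\ne i$ is nondecreasing in $z_j$ and nonincreasing in the calibration values. Hence $\mathbb P(\tilde p\in D\mid W,\tilde p_i=v)$ is nondecreasing in $v$ for every increasing set $D$. Averaging over $W$ gives the hypothesis of (4).

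The count $k_t$ is coordinatewise nonincreasing in $\tilde p$. Apply (4) with $\phi=q\gamma_ik_t(n+1)/(n_0+1)$ and sum over the null candidates. The FDR given the labels is then at most
$$q\,\frac{n+1}{n_0+1}\sum_{i\le t}\gamma_i\mathbf 1\{i\text{ is null}\}.$$
The variable $n_0$ is $\mathrm{Binomial}(n,\pi)$ and independent of the test labels. Since $\pi\,\mathbb E[(n+1)/(n_0+1)]=1-(1-\pi)^{n+1}\le1$, we obtain $\mathrm{FDR}_t\le q$. ∎

### A.2 Proof of Theorem 5

All laws of test candidates in this section are independent of the calibration data and the seed. The first lemma is the mixing step.

**Lemma 11.** *Let $(\beta_\sigma)$ be a probability vector on a finite set. For each $\sigma$, let $\mathbb P_\sigma$ be a law of $T$ independent candidates, each null with probability $\pi$. Suppose that under $\mathbb P_\sigma$ a null $z_j$ has a nonincreasing density $h_{\sigma j}\le1+M_{\sigma j}$, where $M_{\sigma j}\ge0$. The qualified scores may have any laws. Then for every*
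$$\omega>\max_{j\le T}\sum_\sigma\beta_\sigma M_{\sigma j}$$
*there is a law $\mathbb P_*$ such that $\big(\sum_\sigma\beta_\sigma\mathbb P_\sigma+\omega\mathbb P_*\big)/(1+\omega)$ is positively dependent.*

*Proof.* Under $\mathbb P_*$, let the candidates be independent and null with probability $\pi$. Give a null $z_j$ the density
$$h_{*j}=1+\frac1\omega\Big(1-\sum_\sigma\beta_\sigma h_{\sigma j}\Big).$$
This function is nondecreasing and integrates to one. It is positive by the choice of $\omega$. Let a qualified $z_j$ be the maximum of independent draws, one from its qualified law under each $\mathbb P_\sigma$.

The labels have the same law in every component. So condition 1 of Definition 2 holds, and conditioning on the labels does not change the mixing proportions. Condition on the labels and fix a null $i$. The density of $z_i$ in the mixture is
$$\frac{\sum_\sigma\beta_\sigma h_{\sigma i}+\omega h_{*i}}{1+\omega}=1,$$
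which is condition 2.

Let $Q_\sigma$ and $Q_*$ be the laws of $(z_j)_{j\ne i}$ in the components. They are product measures, and each factor of $Q_*$ is stochastically at least as large as the corresponding factor of $Q_\sigma$. For qualified coordinates this holds by construction. For null coordinates it holds because a nondecreasing density dominates the uniform law, which in turn dominates a nonincreasing density. Therefore $Q_*(D)\ge Q_\sigma(D)$ for every increasing set $D$.

Given $z_i=u$, component $\sigma$ has probability $\beta_\sigma h_{\sigma i}(u)/(1+\omega)$. The conditional probability of $D$ is thus
$$Q_*(D)-\sum_\sigma\frac{\beta_\sigma h_{\sigma i}(u)}{1+\omega}\,\big(Q_*(D)-Q_\sigma(D)\big).$$
Each $h_{\sigma i}$ is nonincreasing, so this expression is nondecreasing in $u$. This is condition 3. ∎

The second lemma carries out the relabeling and duality steps. A *scenario* consists of a time $t$, a regular stream up to time $t$, and numbers $M_1,\dots,M_t\in[0,\infty)$. For a scenario, define
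$$w_j=\min\left\{1,\frac{\pi+M_j}{g_j(z_j)}\right\},\qquad L=\min_{\mathcal R_t\subseteq S\subseteq[t]}\ \frac1{|S|}\sum_{j\in S}w_j,$$
where the average over the empty set is zero. The minimum over $S$ accounts for any waiting candidates that the procedure may select after time $t$.

**Lemma 12.** *Under the hypothesis of Theorem 5, there are weights $\gamma$ such that, in every scenario,*
$$\pi\,\mathbb E[L]\le q\Big(1+\sum_{j\le t}\gamma_jM_j\Big).\tag{5}$$

*Proof.* First consider finitely many scenarios, indexed by $\sigma$. Let $T$ be the last time if the time range is finite, and let $T=\max_\sigma t_\sigma$ otherwise. Put $M_{\sigma j}=0$ for $t_\sigma<j\le T$. Write $v_\sigma$ for the left side of (5) in scenario $\sigma$.

*Relabeling.* Fix $\sigma$ and omit it from the notation for now. For $j\le t$, define
$$\Phi_j=\int_0^1(g_j-\pi-M_j)_+\,du,\qquad h_j=\min\{g_j,\pi+M_j\}+\Phi_j.$$
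Then $h_j$ is a nonincreasing probability density. Since $g_j\ge\pi$, we have $\Phi_j\le1-\pi$, and hence
$$h_j\le1+M_j,\qquad\pi h_j\le\pi g_j+\pi(1-\pi)\le g_j.$$
In particular, $\tilde f_j=(g_j-\pi h_j)/(1-\pi)$ is a probability density. For $t<j\le T$, put $h_j=\tilde f_j\equiv1$ and $w_j=1$.

Let $\mathbb P_\sigma$ be the law of $T$ independent candidates, each null with probability $\pi$, with null densities $h_j$ and qualified densities $\tilde f_j$. It has two properties.

- The values $z_1,\dots,z_t$ are independent with densities $g_1,\dots,g_t$. So $L$ has the same law as on the original stream.
- Given the calibration data, the seed and $z_1,\dots,z_T$, candidate $j$ is null with probability at least $\pi w_j$. Indeed, this probability is $\pi h_j(z_j)/g_j(z_j)$ for $j\le t$, and it is $\pi$ for $j>t$.

By the ARC property, $\mathcal R_T\cap[t]$ contains $\mathcal R_t$, so the average of $w_j$ over this set is at least $L$. The other members of $\mathcal R_T$ have $w_j=1$ and cannot lower the average. Hence
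$$\mathrm{FDR}_T(\mathbb P_\sigma)\ \ge\ \pi\,\mathbb E_\sigma\Big[\frac1{|\mathcal R_T|}\sum_{j\in\mathcal R_T}w_j\Big]\ \ge\ v_\sigma.$$

*Mixing.* Take any probability vector $\beta$ and apply Lemma 11. The FDR is nonnegative and linear in the law, so robustness gives $\sum_\sigma\beta_\sigma v_\sigma\le q(1+\omega)$. Letting $\omega$ decrease to its lower limit, we obtain
$$\max_{j\le T}\ \sum_\sigma\beta_\sigma\big[q(1+M_{\sigma j})-v_\sigma\big]\ge0\qquad\text{for every }\beta.$$

*Duality.* By von Neumann's minimax theorem, there is a probability vector $\gamma$ on $[T]$ such that
$$\sum_{j\le T}\gamma_j\big[q(1+M_{\sigma j})-v_\sigma\big]\ge0\qquad\text{for every }\sigma.$$
This is (5) for the finite family.

The set of all weight sequences is compact in the product topology. Each instance of (5) defines a closed subset, because it involves finitely many coordinates. We have shown that any finitely many of these subsets have a common point. Therefore all of them do. ∎

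We now derive both parts of the theorem from (5) by choosing the numbers $M_j$.

**Proof of (a).** Put $u_j=q\gamma_jr/\pi$. If $|\mathcal R_t|\ge r$, then every $S$ in the definition of $L$ has at least $r$ elements. Together with $L\ge0$, this gives
$$L\ge\mathbf 1\{|\mathcal R_t|\ge r\}-\frac1r\sum_{j\le t}(1-w_j).$$
We have $\mathbb E[1-w_j]=\int_0^1(g_j-\pi-M_j)_+\,du$. So (5) implies
$$\mathbb P(|\mathcal R_t|\ge r)\le\frac q\pi+\frac1r\sum_{j\le t}\Big[u_jM_j+\int_0^1(g_j-\pi-M_j)_+\,du\Big].$$
Choose
$$M_j=g_j(u_j)-\pi\ \text{ if }0<u_j<1,\qquad M_j=0\ \text{ if }u_j\ge1,\qquad M_j\uparrow\infty\ \text{ if }u_j=0.\tag{6}$$
In the first case the bracket equals $\int_0^{u_j}(g_j-\pi)\,du$, since $g_j$ is nonincreasing. In the second it equals $1-\pi$. In the third it tends to zero. In each case the value is $H_j(u_j)$, which proves (2). ∎

**Proof of (b).** Fix $r>r_t(\alpha)$. Put $u_j=\alpha\gamma_jr/\pi$ and $A=\{j\le t:z_j\le u_j\}$. As a function of $r$, the quantity $\sum_{j\le t}G_j(u_j)-r$ is continuous, is negative for $r>t$, and has no zero beyond $r_t(\alpha)$. Hence $\sum_{j\le t}G_j(u_j)<r$.

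Choose the $M_j$ as in (6). Then $u_jM_j\le G_j(u_j)$, so
$$\sum_{j\le t}\gamma_jM_j=\frac{\pi}{\alpha r}\sum_{j\le t}u_jM_j\le\frac\pi\alpha.$$
The coordinates with $M_j\uparrow\infty$ have $\gamma_j=0$. By monotone convergence, (5) therefore gives $\mathbb E[L]\le q/\pi+q/\alpha$ in the limit.

In this limit, $w_j=1$ for every $j\in[t]\setminus A$. Thus, for $\mathcal R_t\subseteq S\subseteq[t]$,
$$\frac1{|S|}\sum_{j\in S}w_j\ \ge\ \frac{|S\setminus A|}{|S\setminus A|+|A|}\ \ge\ \frac{|\mathcal R_t\setminus A|}{|\mathcal R_t\cup A|}.$$
This proves (3) with $A$ in place of $\mathcal B_t(\alpha)$. As $r\downarrow r_t(\alpha)$, the set $A$ eventually equals $\mathcal B_t(\alpha)$ on each sample path. Bounded convergence completes the proof. ∎

### A.3 Proof of Theorem 6

Keep $\varepsilon,\kappa,\delta,\Delta$ as in the theorem, and put $u_0=\kappa/(n\pi)$.

**Lemma 13.** *Let $\alpha'>0$, $m\ge(\kappa+\Delta)/\varepsilon$ and $u_j=\alpha'\gamma_jm/\pi$. Let $A$ be either the set $\{j\le t:z_j\le u_j\}$ or its subset of qualified candidates, and suppose that $\mathbb E|A|\ge m$. Put $A'=\{j\in A:u_j\ge u_0\}$. Then $\mathbb E|A\setminus A'|\le\varepsilon m$. Moreover, with probability at least $1-2\delta$,*
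$$|A'|\ge(1-2\varepsilon)m\qquad\text{and}\qquad A'\subseteq\mathcal O_t\big((1+5\varepsilon)\alpha'\big).$$

*Proof.* We have $\mathbb E|A\setminus A'|\le\Delta\le\varepsilon m$. So $|A'|$ is a sum of independent indicators with mean at least $(1-\varepsilon)m$. Chernoff's bound gives
$$\mathbb P\big(|A'|<(1-2\varepsilon)m\big)\le e^{-\varepsilon^2(1-\varepsilon)m/2}\le\delta.$$

Since $\Delta\le\varepsilon m<t$, we have $u_0<1$. Let $N(u)$ count the null calibration values that are at most $u$. The process $N(u)/u$ is a martingale as $u$ decreases from $1$ to $u_0$, and $N(u_0)$ is binomial with mean $\kappa$. Apply Doob's maximal inequality to an exponential of this martingale, followed by the binomial Chernoff estimate. With probability at least $1-\delta$, we get
$$N(u)\le(1+\varepsilon)n\pi u\qquad\text{for all }u\ge u_0.$$
The range $u>1$ is included because $N(u)=N(1)$ there.

Suppose both events hold, and let $j\in A'$. Then $1/n=\pi u_0/\kappa\le\varepsilon\pi u_j$, and so
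$$p_j\le\frac{N(u_j)+1}{n+1}\le(1+2\varepsilon)\pi u_j\le\frac{1+2\varepsilon}{1-2\varepsilon}\,\alpha'\gamma_j|A'|\le(1+5\varepsilon)\alpha'\gamma_j|A'|.$$
The inclusion follows from (1). ∎

**Proof of (a).** Take $\alpha'=q/(\rho-q/\pi)$, so that $\alpha'm=qr$. By (2), the expected number of qualified candidates with $z_j\le\alpha'\gamma_jm/\pi$ is at least $m$. Apply Lemma 13 to this set. ∎

**Proof of (b).** Put $\alpha'=\alpha/(1+5\varepsilon)$. Abbreviate $\mathcal R=\mathcal R_t$, $\mathcal O=\mathcal O_t(\alpha)$ and $\mathcal B=\mathcal B_t(\alpha')$. Let $m=r_t(\alpha')=\mathbb E|\mathcal B|$. Write $Z$ for the ratio to be bounded, and put $Z'=|\mathcal R\setminus\mathcal B|/|\mathcal R\cup\mathcal B|$. By (3), it suffices to show that $\mathbb EZ\le\mathbb EZ'+2\varepsilon+2\delta$.

Suppose first that $m<\varepsilon m_0$. Then
$$Z\le\frac{|\mathcal R|}{\max\{|\mathcal R|,m_0\}}\le\frac{|\mathcal R\cup\mathcal B|}{\max\{|\mathcal R\cup\mathcal B|,m_0\}}\le Z'+\frac{|\mathcal B|}{m_0},$$
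and the last term has mean less than $\varepsilon$.

Otherwise, Lemma 13 applies with $A=\mathcal B$. On its event of probability at least $1-2\delta$, we have $A'\subseteq\mathcal O\cap\mathcal B$, and therefore
$$Z\le\frac{|\mathcal R\setminus A'|}{|\mathcal R\cup A'|}\le1-\frac{|A'|}{|\mathcal R\cup\mathcal B|}\le Z'+\frac{|\mathcal B\setminus A'|}{(1-2\varepsilon)m}.$$
The last term has mean at most $\varepsilon/(1-2\varepsilon)\le2\varepsilon$. Off that event, we use $Z\le1$. ∎

### A.4 Proofs of the Corollaries

**Proof of Corollary 9.** Take the weights of Theorem 5. Some block $k$ has total weight at most $1/K$. Apply (2) to stream $k$ with $r=\varphi\ell$.

Outside the block, $H_j(u)\le u$, so those indices contribute at most $q/\pi$ to the last term of (2). Inside the block, concavity and monotonicity of $H$ bound the contribution by $H(q\varphi/(\pi K))/\varphi$. Thus $\rho\le2q/\pi+H(q\varphi/(\pi K))/\varphi$. ∎

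**Proof of Corollary 10(a).** Let $\mathcal R_t$ be $\mathcal O_t(q)$ computed with the time-dependent weights
$$\gamma_j^{(t)}=\frac1{(1+\log\lambda)\max\{j,t/\lambda\}},\qquad j\le t.$$
They sum to at most one, because $\int_0^t dx/\max\{x,t/\lambda\}=1+\log\lambda$. Theorem 4, applied separately at each time, gives robustness.

Let $s\le t\le\lambda s$ and $j\in\mathcal C_s$. Then $\max\{j,t/\lambda\}\le s$, so
$$p_j\le\frac{q\,|\mathcal C_s|}{(1+\log\lambda)s}\le q\gamma_j^{(t)}|\mathcal C_s|.$$
By (1), $\mathcal C_s\subseteq\mathcal R_t$. ∎

**Proof of Corollary 10(b).** Choose $t_0$ so that the hypothesis holds for all $t\ge t_0$, and put $T=\lambda t_0$. Define a new procedure on the times $1,\dots,T$. It outputs $\emptyset$ before $t_0$, the set $\mathcal C_{t_0}\cup\dots\cup\mathcal C_t$ for $t_0\le t<T$, and $\mathcal R_T$ at time $T$. It has the ARC property and controls the FDR at its last time, so Theorem 5 supplies weights $\gamma$.

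For real $s\in[t_0,T]$, apply (2) with $t=\lfloor s\rfloor$ and $r=(1-\eta)(1-\pi)s$. Here $H_j(u)=(1-\pi)\min\{1,u/b\}$, and we obtain
$$1-\xi\ \le\ (1-\eta)\Big(1-\eta-\frac q\pi\Big)\ \le\ \frac1s\sum_{j\le s}\min\Big\{1,\frac{q\gamma_js}{a}\Big\}.$$

Put $\theta=\sqrt\xi$. Bound the minimum by its first argument for $j\le(1-\theta)s$, and by its second argument otherwise. This gives
$$\sum_{(1-\theta)s<j\le s}\gamma_j\ \ge\ \frac aq\,\theta(1-\theta).$$

Now take $s=T(1-\theta)^i$ for every integer $i\ge0$ with $s\ge t_0$. The resulting ranges of $j$ are disjoint, and their number is at least
$$\frac{\log\lambda}{-\log(1-\theta)}\ \ge\ \frac{1-\theta}{\theta}\log\lambda.$$
The weights sum to at most one, so $(a/q)(1-\theta)^2\log\lambda\le1$. ∎
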